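# Stragglers Need Only Polylogarithmically Many Replies: Logit Ensembles Beat Parameter Aggregation Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with heterogeneous data, slow clients cannot be ignored, so training time depends on how often they must reply. Recent experiments suggest that their replies are worth more when they are combined at the level of logits. We prove an exponential form of this advantage for softmax heads with $d$ parameters, $C$ classes and norm at most $B$. Our protocol, FedChorus, builds an ensemble whose cross-entropy is at most $\varepsilon$ above the centralized optimum after $O(\log^4(BC/\varepsilon))$ replies per client. A reply consists of $\tilde O(d)$ weighted points, or $\tilde O(d)$ bits when a covering public set is available. We assume nothing about heterogeneity, label noise, margin, conditioning or arrival order, and every optimization step is convex. In contrast, a protocol that outputs a single head can need $\tilde\Omega(d^{1/3})$ replies, even with messages of any fixed polynomial length.

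## 1 Introduction

Asynchronous federated learning (FL) keeps fast clients busy while slow ones finish their work [2]. With heterogeneous data this does not remove the cost of stragglers, because their information must still reach the model. If a straggler has to answer $R$ successive requests and each takes time $\tau_{\max}$, training takes time $R\tau_{\max}$.

Wang, Ma and Chen [1] argue that stragglers should contribute through their predictions. Their method, FedEcho, distills an ensemble of client logits on public unlabeled data and performs well empirically. Its analysis uses a distillation step of order $T^{-3/2}$ over $T$ rounds and recovers the rate of parameter averaging. It therefore leaves the main question open.

> *Can aggregation at the level of logits provably need far fewer straggler replies than every method that produces a single parameter vector, under arbitrary heterogeneity and label noise?*

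We answer affirmatively when the logits are linear in the trainable parameters, as with a frozen backbone or a linearized network. The table compares our guarantee with earlier ones.

| Method | Replies | Message | Guarantee |
|---|---|---|---|
| Accelerated gradient | $O(B/\sqrt\varepsilon)$ | gradient | opt $+\varepsilon$ |
| Accelerated Newton, binary labels [14] | $\tilde O(B^{2/3})$ | Hessian | opt $+\varepsilon$ |
| Cutting planes | $\tilde O(d)$ | gradient | opt $+\varepsilon$ |
| Uploading a sample | $1$ | polynomial in $1/\varepsilon$ | opt $+\varepsilon$ |
| Distributed boosting, 0–1 loss [9–11] | $O(\log(1/\varepsilon))$ | $\tilde O(d)$ points | $O(\mathrm{opt})+\varepsilon$ |
| **FedChorus** | $O(\log^4(BC/\varepsilon))$ | $\tilde O(d)$ points | opt $+\varepsilon$ |

Our contributions are as follows.

- We give, to our knowledge, the first protocol that matches the optimal cross-entropy on arbitrary data with polylogarithmically many rounds and near-linearly many points per message (Theorem 4.2).
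- We show that indices into a public unlabeled set can replace private inputs. Poor coverage increases the message length only polylogarithmically (Corollary 4.4).
- We show that the guarantee cannot be achieved by a single head (Theorem 4.5).

## 2 Related Works

**Asynchronous FL.** Optimal time complexities of first-order methods under heterogeneity scale with the slowest client [3, 4], and common similarity assumptions do little to help [5]. Those results concern algorithms that output one parameter vector, as do the round lower bounds of Arjevani and Shamir [24] and the high-accuracy protocols of Ghadiri et al. [15].

**Federated distillation.** Server-side ensemble distillation was developed in FedDF [6]. Recent theory treats convergence of gossip distillation [7] and bandwidth allocation for probe logits [8]. We study the number of replies needed to match a centralized optimum.

**Boosting and improper learning.** The closest results are on distributed boosting. Logarithmically many rounds suffice without noise [9, 10], and with noise they give a constant multiple of the optimal classification error [11]. For that loss, additive error $\varepsilon$ can require communication polynomial in $1/\varepsilon$ [12]. Foster et al. [13] showed that improper prediction greatly improves the norm dependence of logistic regret. Our result is an analogue for interaction.

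**Tools.** The outer loop is a form of boosting [21]. Comparing real labels with labels drawn from the predictor is the viewpoint of outcome indistinguishability [20]. Pairing exact gradients with approximate curvature follows DANE [18], and our trimming is related to outlier removal [19]. The logistic loss has no small coresets [16], so we sparsify Huber-type functions instead, using a theorem of Jambulapati, Lee, Liu and Sidford [17]. The lower bound reduces from pointer chasing [22]. For earlier round lower bounds on linear programming, see [23].

## 3 The Proposed Method: FedChorus

### 3.1 Preliminaries

Client $i\in[N]$ holds a finitely supported distribution $\mathcal D_i$ over inputs $a$ and labels $b\in[C]$, where $C\ge2$. The loss of a predictor $q$ is
$$f(q)=\frac1N\sum_{i=1}^N F_i(q),\qquad F_i(q)=\mathbb E_{(a,b)\sim\mathcal D_i}[-\log q(b|a)].$$
A public feature map $\phi(a,c)\in\mathbb R^d$ defines the heads $p_x(c|a)\propto\exp\langle x,\phi(a,c)\rangle$. The benchmark is $f_*=\min_{\|x\|\le B}f(p_x)$, attained at $x^*$.

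In one *round*, the server sends a request and buffers one reply from each client, in any order. Our protocol does wait for stragglers. Its aim is to wait very few times.

### 3.2 FedChorus: Confidence-Weighted Comparison of Logits

**Comparisons.** Fix the current predictor $q$. A *comparison* $e=(a,b,c,c')$ is an example with an ordered pair of classes. Comparisons of different clients are regarded as distinct. For $y=(x,r)$ in the ball $\mathcal Y=\{y\in\mathbb R^{d+1}:\|y\|\le2B\}$, define the margin
$$m_y(e)=\langle x,\phi(a,c)-\phi(a,c')\rangle+r\log\frac{q(c|a)}{q(c'|a)},$$
which is linear in $y$.

Draw $(a,b)\sim\mathcal D_i$ and independent $c,c'\sim q(\cdot|a)$. Let $P^i$ be the law of $(a,b,b,c')$, which uses the real label. Let $Q^i$ be the law of $(a,b,c,c')$, which uses a pseudo-label. Omitting the superscript $i$ denotes the average over clients.

For a measure $\mu$ on comparisons, write $|\mu|$ for its mass and $\mu\psi=\sum_e\mu(e)\psi(e)$. For a scalar function $g$, write $\mu[g](y)=\sum_e\mu(e)g(m_y(e))$. The linear function $\mu[\mathrm{id}]$ is described by $d+1$ numbers.

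**Scalar functions.** Let $H(z)=z^2$ for $|z|\le1$ and $H(z)=2|z|-1$ otherwise. Define the tails $t^\pm(z)=\frac12H((\pm z-1)_+)$, and set
$$\mathrm{cap}=\mathrm{id}-t^+,\qquad \mathrm{clip}=\mathrm{id}-t^++t^-,\qquad \mathrm{sq}=H-2t^+-2t^-.$$
We use the following elementary facts.

- $H$ and $t^\pm$ are convex, and $\sqrt H$ is subadditive. Also $H(z)\le2|z|$, and $H(\lambda z)\ge\lambda H(z)$ for $\lambda\ge1$.
- $\mathrm{cap}$ is concave and differentiable, with slope in $[0,1]$. It equals $z$ for $z\le1$.
- $\mathrm{clip}$ is odd, $|\mathrm{clip}|\le3/2$ and $\mathrm{clip}^2\le H$.
- $0\le\mathrm{sq}\le\min\{H,2\}$.

**Parameters.** Set $\beta=1/2000$, $\gamma=\beta/1200$, $\eta=\gamma/12$, and
$$\zeta=c_0\Big(\frac{\varepsilon}{BC}\Big)^2,\qquad A=\log\frac C{\zeta^2},\qquad T=\Big\lceil\log_2\frac{6B}\zeta\Big\rceil,\qquad \xi=\frac{\gamma}{100T}.$$
Since $AT^2\zeta=O(\sqrt\zeta)$, we can fix the absolute constant $c_0$ so that
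$$AT^2\zeta\le10^{-6}\gamma^2\varepsilon.\tag{1}$$

**Sketches.** A *sketch* of $\mu$ is a random nonnegative measure $\tilde\mu$ with $\mathbb E\tilde\mu\le3\mu$ that always satisfies
$$|\tilde\mu[g]-\mu[g]|\le\xi\,\mu[H]+\zeta\quad\text{on }\mathcal Y,\qquad g\in\{H,t^+,t^-\}.\tag{2}$$
Lemma C.1 provides sketches supported on $\tilde O(d)$ comparisons. An average of sketches is a sketch of the average.

**Updates.** A *test* is a bounded function $\psi(a,c,c')$ that does not depend on the label. With $u(a,c)=\sum_{c'}q(c'|a)\psi(a,c,c')$ and $\bar u(a)=\sum_cq(c|a)u(a,c)$, it defines a new predictor
$$q^\psi(c|a)=(1-\zeta)\,q(c|a)\big[1+\eta(u(a,c)-\bar u(a))\big]+\zeta/C.\tag{3}$$

---

**Algorithm 1: FedChorus.** Start from the uniform predictor $q$ and run $J$ phases of the following form. All maximizations are over $\mathcal Y$.

1. Each client forms $P_0^i=P^i$ from the current $q$.
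2. **Trimming.** For $s=0,\dots,T-1$, using one round each:
   - Client $i$ sends $P_s^i[\mathrm{id}]$ and a sketch $\tilde P_s^i$. These define the concave function $S^i=P_s^i[\mathrm{id}]-\tilde P_s^i[t^++\gamma H]$.
   - The server broadcasts a maximizer $y_s$ of the average $S$.
   - Let $\ell^i$ be the tangent plane of $S^i$ at $y_s$. Client $i$ computes
   $$y_s^i\in\arg\max\ P_s^i[\mathrm{cap}-(\gamma+2\xi)H]-\ell^i.\tag{4}$$
   - With $\theta(e)=\mathrm{cap}'(m_{y_s^i}(e))$, it sets
   $$U_s^i=\theta P_s^i,\qquad D_s^i=(1-\theta)P_s^i,\qquad P_{s+1}^i=\mathbf 1\{|m_{y_s}|\le\tfrac12\}\,U_s^i.$$
3. **Confidence check.** Write the mass of $(a,b,b,c)$ under $P_s^i$ as $\mathcal D_i(a,b)w_c$. Let $Q_s^i$ give $(a,b,c,c')$ the mass $\mathcal D_i(a,b)w_cw_{c'}$. In one round, for every $s<T$, client $i$ sends $U_s^i[\mathrm{id}]$ and fresh sketches $\hat P_s^i,\hat D_s^i,\hat Q_s^i$. The server computes
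$$y_s'\in\arg\max\ U_s[\mathrm{id}]-\beta\big(\hat P_s[t^+]+\hat D_s[t^-]+\hat Q_s[H]\big).\tag{5}$$
4. **Selection.** Let $\chi_s=\prod_{r<s}\mathbf 1\{|m_{y_r}|\le\frac12\}$. In one round, the clients report $F_i(q)$ and $F_i(q^\psi)$ for the $3T$ tests
$$\chi_s\,\mathrm{clip}(m_{y_s}),\qquad \mathrm{clip}(m_{y_s'}),\qquad \mathrm{sq}(m_{y_s'}).$$
The server keeps the best predictor, which may be $q$ itself.

---

The obstacle to fast convergence is that the optimal head may have enormous margins on a set of tiny mass. Such margins barely affect the loss, but they dominate the sketching error. Trimming either finds a good test or discards little mass. The optimal head's positive tail can halve only logarithmically many times. At a step where it does not halve, program (5) finds a good test.

**Memory overhead on the server.** The predictor is determined by at most $JT$ vectors in $\mathbb R^{d+1}$, and (3) evaluates it on any new input. Sketches are discarded after each phase.

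**Discussion on privacy.** A sketch lists weighted comparisons, so in general it reveals feature vectors of some private examples. Corollary 4.4 replaces them by public inputs. We make no claim of differential privacy.

## 4 Theoretical Analysis

**Assumption 4.1 (Normalization).** $\|\phi(a,c)\|\le1$ for all $a,c$, and $B\ge1$.

Fix $\varepsilon,\delta\in(0,1/2)$ and let $\Lambda=\log(BC/(\varepsilon\delta))$. The notation $\tilde O$ hides polynomials in $\Lambda$ and $\log d$.

**Theorem 4.2.** *Under Assumption 4.1, for arbitrary $\mathcal D_1,\dots,\mathcal D_N$, Algorithm 1 with $J=O(\Lambda^3)$ phases returns $q$ such that, with probability at least $1-\delta$,*
$$f(q)\le f_*+\varepsilon.$$
*Each client replies $O(\Lambda^4)$ times. Each message contains $\tilde O(d)$ numbers and $\tilde O(d)$ weighted comparisons.*

**Remark 4.3.** If a reply takes time at most $\tau_{\max}$, the total waiting time is $O(\tau_{\max}\Lambda^4)$. The computation consists of convex programs, loss evaluations and polynomially many calls to the sparsifier of [17]. Each transmitted number needs $O(\Lambda+\log d)$ bits (Appendix A). If the inputs lie in a public set $\mathcal U$, a comparison can be sent as an index, and messages have $\tilde O(d\log|\mathcal U|)$ bits.

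The public set need only cover the private inputs in distribution.

**Corollary 4.4.** *Let the $\mathcal D_i$ be arbitrary distributions whose input marginals have density at most $\kappa$ with respect to a distribution $\mathcal D_0$. Suppose client $i$ can evaluate $F_i$. Let $\mathcal U$ consist of $M=\tilde O(\kappa^2B^2(d+\log N)/\varepsilon^2)$ independent draws from $\mathcal D_0$. Then $O(\Lambda^4)$ rounds give $f(q)\le f_*+4\varepsilon$ with probability at least $1-2\delta$. Messages have $\tilde O(d\log M)$ bits and list only public inputs.*

The corollary uses a local reweighting step that we do not claim is efficient. We next show that a single head cannot achieve the same round complexity.

**Theorem 4.5.** *For all integers $R,L\ge2$ there are*
$$d=O(R^3\log(RL)),\qquad B=O(R^{3/2}\log(RL)),\qquad \varepsilon=\Theta\big(1/(R^3L)\big)$$
*such that the following holds for $N=C=2$. No randomized protocol with $R$ rounds and $L$-bit messages outputs, with probability at least $2/3$ on every instance, a vector $x\in\mathbb R^d$ with $f(p_x)\le f_*+\varepsilon$. This holds even if all inputs lie in a public set of size $\mathrm{poly}(RL)$ and the server holds one client's data.*

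**Remark 4.6.** Take $L=R^K$ for any constant $K\ge4$. A single head then needs more than $R=\tilde\Omega(d^{1/3})$ replies. FedChorus needs $O(\log^4R)$ replies, with shorter messages for large $R$. The lower bound also covers methods that distill into a student of the original linear class. Thus it can be much more expensive to compress a good ensemble into one head than to build it.

## 5 Conclusions

For softmax heads, combining logits reduces the worst-case number of straggler replies exponentially, under arbitrary heterogeneity and noise. Our constants and the exponent four are not optimized, and we report no experiments. The result does not cover competing with the best deep network. The optimal polylogarithmic factor and the effect of privacy constraints remain open.

## Appendix A: Convergence Analysis

**Proof of Theorem 4.2.** By (3), every predictor in the algorithm satisfies $q\ge\zeta/C$. Consider a phase that starts with excess loss $\mathcal E=f(q)-f_*>\varepsilon$. Define
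$$y^*=(x^*,-1)/A\in\mathcal Y,\qquad \Delta=P[\mathrm{cap}](y^*),\qquad \rho_s=P_s[t^+](y^*).$$
Lemma C.3 gives
$$\Delta\ge\frac{\mathcal E}{2A},\qquad Q_s[H](y^*)\le64\Delta+16\rho_s.\tag{6}$$
Put $\Gamma_*=\gamma\Delta/(100T)$. By (1), $\Delta\ge\zeta$ and $T\zeta\le\Gamma_*/1000$.

**Bounding one trimming step.** By (2), on $\mathcal Y$,
$$\big|S^i-P_s^i[\mathrm{cap}-\gamma H]\big|\le2\xi P_s^i[H]+2\zeta.\tag{7}$$
Let $V_s=P_s[H](y_s)$ and $\Gamma_s=P_s[\mathrm{clip}](y_s)+2\zeta$. Since $S(0)=0$ and $\mathrm{cap}\le\mathrm{clip}$,
$$0\le S(y_s)\le\Gamma_s-\gamma V_s/2.\tag{8}$$

By (7) and $S^i\le\ell^i$, the objective in (4) is at most $2\zeta$ on $\mathcal Y$. Let $z\mapsto\theta(e)z+\lambda(e)$ be the tangent line of $\mathrm{cap}$ at $m_{y_s^i}(e)$. It lies above $\mathrm{cap}$, so evaluation at $z=1$ gives $\lambda\ge1-\theta\ge0$.

Replace $\mathrm{cap}$ by these tangent lines in (4). The new objective is concave and has the same value and gradient at $y_s^i$. It is therefore still maximized there, and is still at most $2\zeta$. Moreover, the average of the $\ell^i$ is at most $S(y_s)$ on $\mathcal Y$, because $y_s$ maximizes $S$. Averaging over clients gives
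$$U_s[\mathrm{id}](y)+P_s\lambda\le S(y_s)+(\gamma+2\xi)P_s[H](y)+2\zeta\qquad(y\in\mathcal Y).\tag{9}$$

We draw three consequences. First, by (8),
$$U_s[\mathrm{id}]\le\Gamma_s+2\zeta+2\gamma P_s[H]\quad\text{on }\mathcal Y.\tag{10}$$

Second, $y=0$ in (9) gives $|D_s|\le\Gamma_s+2\zeta$. The set $\{|m_{y_s}|>1/2\}$ has $P_s$-mass at most $4V_s$. Hence
$$|P_s-P_{s+1}|\le\Gamma_s+2\zeta+8\Gamma_s/\gamma.\tag{11}$$

Third, $y=y_s$ in (9), together with (7), gives
$$P_s\big(\theta m_{y_s}+\lambda-\mathrm{cap}(m_{y_s})\big)\le4\xi V_s+4\zeta.$$
The integrand is nonnegative, and it is at least $(1-\theta)/2$ where $|m_{y_s}|\le1/2$. Therefore
$$D_s\{|m_{y_s}|\le\tfrac12\}\le16\xi\Gamma_s/\gamma+8\zeta.\tag{12}$$

Let $\Gamma=\max_{s<T}\Gamma_s$. We distinguish two cases.

**Case 1: $\Gamma\ge\Gamma_*$.** Choose $s$ with $\Gamma_s=\Gamma$. The nonnegative measure $\chi_sP-P_s$ consists of mass removed by some $D_r$, $r<s$, at comparisons with $|m_{y_r}|\le1/2$. By (12), its total mass is at most $0.16\Gamma+8T\zeta\le0.17\Gamma$.

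The test $\psi=\chi_s\,\mathrm{clip}(m_{y_s})$ is antisymmetric in $(c,c')$ and satisfies
$$P\psi\ge\Gamma-2\zeta-\tfrac32(0.17\Gamma)\ge\Gamma/2,\qquad P\psi^2\le V_s+\tfrac94(0.17\Gamma)\le3\Gamma/\gamma.$$
By Lemma C.2, it lowers the loss by at least $\eta\Gamma_*/4-2\zeta$.

**Case 2: $\Gamma<\Gamma_*$.** Summing (11) gives $|P-P_T|\le\Delta/10$. Since $1-w^2\le2(1-w)$, every $s<T$ satisfies
$$|P-P_s|\le|P-U_s|\le\Delta/10,\qquad |Q-Q_s|\le\Delta/5.\tag{13}$$
There is an $s<T$ with
$$\rho_s\le2\rho_{s+1}+\Delta.\tag{14}$$
Otherwise $\rho_0>2^{T-1}\Delta\ge3B$, which contradicts $|m_{y^*}|\le3B$. Fix the first such $s$. It is determined before the fresh sketches are drawn.

*Bounding the value of (5).* We have $P-U_s\ge D_s$ and $\mathrm{cap}\le\frac32-t^-$. At $y^*$, this and (13) give
$$U_s[\mathrm{id}]=\Delta-(P-U_s)[\mathrm{cap}]+U_s[t^+]\ge0.85\Delta+D_s[t^-]+\rho_{s+1}.$$
By Markov's inequality, (6) and (14), with probability at least $1/2$ the penalty in (5) at $y^*$ is at most
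$$6\beta\big(\rho_s+D_s[t^-]+Q_s[H]\big)\le6\beta\big(34\rho_{s+1}+D_s[t^-]+81\Delta\big)\le\rho_{s+1}+D_s[t^-]+\Delta/4.$$
On this event, the value of (5) is at least $\Delta/2$. We assume the event from now on.

*Extracting a test.* Evaluate all functions at $y_s'$, and put
$$V=P_s[H],\qquad G=\Delta+P_s[t^+]+D_s[t^-]+Q_s[H].$$
The value bound gives $U_s[\mathrm{id}]\ge0$. With (2), it also gives $U_s[\mathrm{id}]\ge\beta G/2-\xi V$. On the other hand, (10) gives $U_s[\mathrm{id}]\le\beta G/4+2\gamma V$. Thus
$$\Delta\le G\le12\gamma V/\beta=V/100.$$
Since $V=P_s[\mathrm{sq}]+2P_s[t^+]+2D_s[t^-]+2U_s[t^-]$, it follows that
$$P_s[\mathrm{sq}]+2U_s[t^-]\ge0.98V.$$

Suppose $P_s[\mathrm{sq}]\ge V/2$. Then $P[\mathrm{sq}]\ge50G$, while (13) gives $Q[\mathrm{sq}]\le Q_s[H]+0.4\Delta\le G$. By Lemma C.2, the test $\mathrm{sq}(m_{y_s'})$ lowers the loss by at least $\eta\Delta-2\zeta$.

Otherwise $U_s[t^-]\ge0.24V$, and so
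$$U_s[\mathrm{clip}]=U_s[\mathrm{id}]-U_s[t^+]+U_s[t^-]\ge0.23V.$$
By (13), $P[\mathrm{clip}]\ge V/5$ and $P[\mathrm{clip}^2]\le2V$. By Lemma C.2, the test $\mathrm{clip}(m_{y_s'})$ lowers the loss by at least $\eta V/10-2\zeta\ge\eta\Delta-2\zeta$.

**Merging the cases.** By (1) and (6), conditionally on the past, with probability at least $1/2$ the phase lowers the loss by at least
$$\frac{\eta\Gamma_*}4-2\zeta\ge\frac{\eta\gamma}{1600AT}\,\mathcal E.$$
The loss never increases, and initially $\mathcal E\le\log C$. Hence $J_0=O(AT\log(C/\varepsilon))$ successful phases suffice. By a Chernoff bound, $J=8\lceil J_0+\log(1/\delta)\rceil=O(\Lambda^3)$ phases suffice with probability at least $1-\delta$. Each phase has $T+2$ rounds, and Lemma C.1 gives the message sizes. ∎

**Finite precision.** The coefficient vector of each margin has norm at most $A+2$. Comparisons for which this norm is below $\zeta/(4B)$ may be omitted before sketching, at an additional error of at most $\zeta$.

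For a remaining comparison, apply (2) at the boundary point of $\mathcal Y$ parallel to its coefficient vector. This bounds its sketch weight by $\mathrm{poly}(1/\zeta)$. All transmitted numbers and all smoothness constants are therefore $\mathrm{poly}(d/\zeta)$.

Working with $O(\Lambda+\log d)$ bits then changes (2), the linear terms and the first-order optimality inequalities by at most $\zeta$ each. These errors only multiply the $\zeta$-terms in the proof by a constant, which a smaller $c_0$ absorbs.

**Proof of Corollary 4.4.** Let $\mathcal G$ contain every predictor that the finite-precision algorithm can output, together with $p_x$ for $x$ in an $\varepsilon/2$-net of the $B$-ball. This family does not depend on $\mathcal U$. It has $\log|\mathcal G|=\tilde O(d)$, and its losses lie in $[0,2B+A]$.

Give $(u,c)\in\mathcal U\times[C]$ the weight$$\frac1M\frac{d\mathcal D_i}{d\mathcal D_0}(u)\,\mathcal D_i(c|u).$$
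The weighted losses and the total weight are unbiased estimates of $F_i$ and of $1$. Apply Hoeffding's inequality with a union bound, and normalize. With probability at least $1-\delta$, every client has a distribution on $\mathcal U\times[C]$ whose losses match $F_i$ within $\varepsilon$ on all of $\mathcal G$.

Each client selects any such distribution and runs Algorithm 1 on it. The loss of $p_x$ is $2$-Lipschitz in $x$. The net, the two changes of distribution and Theorem 4.2 each cost at most $\varepsilon$. ∎

## Appendix B: Lower Bound for a Single Head

We use Theorem 1.2 of [22]. Alice and Bob hold independent uniform maps $\pi_A,\pi_B:[n]\to[n]$. Let $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$, and set $v_0=1$, $v_j=\pi_j(v_{j-1})$. A deterministic protocol with $k-1$ alternating messages, Alice first, that computes the parity of $v_k$ with probability at least $2/3$ must communicate $\Omega(n/k)$ bits.

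**Proof of Theorem 4.5.** Let $k=2R+2$, and let $n$ be a sufficiently large even multiple of $kRL$ by an absolute constant. Set $\alpha=1/(12k)$ and $\varepsilon=1/(8kn)$. Random sign vectors give unit vectors $z_1,\dots,z_n$ in dimension $O(k^2\log n)$ with $|\langle z_u,z_v\rangle|\le\alpha$ for $u\ne v$.

Write $x=(x_0,\dots,x_k)$, where $x_0$ and $x_k$ are scalars and the other blocks have the dimension of the $z_u$. Consider the linear forms
$$x_0,\qquad \langle z_{v_1},x_1\rangle-(1-\alpha)x_0,$$
$$\langle z_{\pi_j(u)},x_j\rangle-\langle z_u,x_{j-1}\rangle+3\alpha x_0\qquad(2\le j<k,\ u\in[n]),$$
$$\tfrac12(-1)^{\pi_k(u)}x_k-\langle z_u,x_{k-1}\rangle+\tfrac34x_0\qquad(u\in[n]).$$
Alice holds the first two, and the owner of $\pi_j$ holds the forms of level $j$.

Each form equals $2\langle a,x\rangle$ for some $\|a\|\le1$. Turn it into an example with $\phi(a,1)=a$, $\phi(a,2)=0$ and label $1$. Each client's distribution is uniform on its at most $kn$ examples.

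At $x=(1,z_{v_1},\dots,z_{v_{k-1}},(-1)^{v_k})$, every form is at least $\alpha$. Multiplying this vector by $2\log(1/\varepsilon)/\alpha$ shows that $f_*\le\varepsilon$ for $B=2\sqrt{k+1}\log(1/\varepsilon)/\alpha$.

A successful output thus has loss at most $2\varepsilon<(\log2)/(2kn)$, so it makes every form positive. Following the true pointers gives
$$\langle z_{v_{k-1}},x_{k-1}\rangle>(1-3k\alpha)x_0=\tfrac34x_0.$$
The last form with $u=v_{k-1}$ then gives $(-1)^{v_k}x_k>0$.

Alice simulates the server and her client, and finally announces the sign of $x_k$. This uses $2R+1=k-1$ messages and at most $2RL+1$ bits. After fixing the random coins, it contradicts the cited bound. There are only $O(kn^2)$ possible inputs, and they can all be made public. ∎

## Appendix C: Supporting Lemmas

**Lemma C.1.** *Every finitely supported $\mu$ with $|\mu|\le1$ has a sketch supported on $O(d\xi^{-2}\log^4(d/\zeta))$ comparisons.*

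*Proof.* We use the following case of Theorem 1.1 of [17]. Suppose $g_j:\mathbb R\to\mathbb R_+$ satisfy
$$\big|\sqrt{g_j(z)}-\sqrt{g_j(z')}\big|\le\sqrt{2g_j(z-z')},\qquad g_j(\lambda z)\ge\lambda g_j(z)\quad(\lambda\ge1),$$
and let $F(y)=\sum_jg_j(\langle a_j,y\rangle)$ on $\mathbb R^D$. For $0<\alpha<1/2$ and $0<s_0<s_1$, a nonnegative reweighting of $O(D\alpha^{-2}\log^4(2Ds_1/(\alpha s_0)))$ terms has relative error at most $\alpha$ wherever $s_0\le F\le s_1$. It can be found in randomized polynomial time with high probability. By monotonicity along rays, its error where $F<s_0$ is at most $2s_0$.

Positive multiples of $g(z)=H(z)+H(z_+)$ satisfy these hypotheses. Call $\nu$ *$r$-close* to $\mu$ if $|\nu[g]-\mu[g]|\le r(\xi\mu[g]+\zeta)$ on $\mathcal Y$. Margins are at most $2B(A+2)$ in absolute value. So every measure of mass at most $2$ has a $\frac1{50}$-close sparsifier of the stated size.

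To control the expectation, we build sparse measures $\nu_l$, each $\frac15$-close to $\mu$, and weights $p_l$ with $\sum_lp_l\nu_l\le\mu$. Suppose the weights so far sum to $u<1/3$. Then
$$\frac{\mu-\sum_lp_l\nu_l}{1-u}$$
is $\frac1{10}$-close to $\mu$, so its sparsifier is $\frac15$-close to $\mu$. Add this sparsifier with the largest weight that preserves $\sum_lp_l\nu_l\le\mu$ and $u\le1/3$. Each step either reaches $u=1/3$ or removes an atom from the residual, so the process terminates.

Output $\nu_l$ with probability $3p_l$. Then $\mathbb E\tilde\mu\le3\mu$. Inequality (2) follows from $g\le2H$ and the identities
$$H(z)=\frac{g(z)+g(-z)}3,\qquad H(z_+)=\frac{2g(z)-g(-z)}3,$$
$$t^+(z)=t^-(-z)=\frac{4H(z_+/2)-H(z_+)}2.\qquad∎$$

**Lemma C.2.** *If $\psi$ is antisymmetric in $(c,c')$ and $|\psi|\le2$, then*
$$f(q)-f(q^\psi)\ge\eta P\psi-\eta^2P\psi^2-2\zeta.$$
*If $0\le\psi\le2$, then*
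$$f(q)-f(q^\psi)\ge\eta(P\psi-Q\psi)-2\eta^2(P\psi+Q\psi)-2\zeta.$$

*Proof.* We have $\mathbb Eu(a,b)=P\psi$ and $\mathbb E\bar u(a)=Q\psi$. Apply $\log(1-\zeta)\ge-2\zeta$ and $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to (3). In the first case $\bar u=0$, and $\mathbb Eu(a,b)^2\le P\psi^2$ by Jensen's inequality. In the second case $(u-\bar u)^2\le2(u+\bar u)$. ∎

**Lemma C.3.** *The inequalities (6) hold.*

*Proof.* We first show that every finitely supported $Z$ with mean zero satisfies
$$\log\mathbb Ee^Z\ge\mathbb EH(Z)/8.\tag{15}$$
If $\mathbb EH(Z)\le8$, use $e^z\ge1+z+H(z)/4$ and $\log(1+u)\ge u/2$ on $[0,2]$. Otherwise $u:=\mathbb EZ_+\ge\mathbb EH(Z)/4\ge2$, and $\mathbb Ee^Z\ge e^u-1\ge e^{u/2}$.

Fix an example $(a,b)$. Write $q_c=q(c|a)$, $p_c=p_{x^*}(c|a)$, $m_c=m_{y^*}(a,b,b,c)$ and $k_c=\mathrm{cap}(m_c)$. By the definition of $y^*$,
$$\sum_cq_ce^{-Am_c}=q_b/p_b.$$
Since $k_c\ge\min\{m_c,1\}$ and $e^{-A}=\zeta^2/C\le\zeta q_b/p_b$,
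$$\sum_cq_ce^{-Ak_c}\le(1+\zeta)\,q_b/p_b.$$
Let $\bar k=\sum_cq_ck_c$. Apply (15) to $A(\bar k-k_c)$ with $c\sim q$, and use $H(Az)\ge AH(z)$. This gives
$$\bar k\ge\frac{\log(p_b/q_b)-\zeta}A+\frac18\sum_cq_cH(k_c-\bar k).$$
Average over examples, and let $W$ be the average of the last sum. Then $\Delta\ge(\mathcal E-\zeta)/A+W/8$. Hence $\Delta\ge\mathcal E/(2A)$ and $W\le8\Delta$.

Finally, the margin of $(a,b,c,c')$ at $y^*$ is
$$m_{c'}-m_c=(k_{c'}-\bar k)-(k_c-\bar k)+t^+(m_{c'})-t^+(m_c).$$
By subadditivity of $\sqrt H$, the value of $H$ on this sum is at most four times the sum of its values on the four terms. Use $H(z)\le2|z|$ for the two tail terms. Summing with the weights $w_cw_{c'}$, where $w_c\le q_c$, and averaging gives
$$Q_s[H](y^*)\le8W+16\rho_s\le64\Delta+16\rho_s.\qquad∎$$
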